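\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\slope}{slope}
\newcommand{\Hr}{\widehat H}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\Prog}{\mathcal P}

\title{Recursive expansion of the matrix step function under bounded drift\\ at an amortized cost independent of the spectral width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of the matrix step function along a sequence of symmetric matrices, as in self-consistent field iterations and molecular dynamics, using only matrix multiplications and linear combinations. An expansion that starts from scratch needs a number of multiplications that grows with the logarithm of the spectral width. We show that this dependence can be confined to a one-time setup. Suppose that no eigenvalue lies within $\xi$ of the known step location, and that consecutive matrices differ by at most $\eta$ in spectral norm, where $\eta\ge2\xi$. Then, in exact arithmetic, accuracy $\varepsilon$ is reached with $O(\log(\eta/\xi)+\log\log(1/\varepsilon))$ multiplications per matrix on average, whatever the width and the dimension. This is optimal up to a constant factor among schemes whose coefficients do not depend on the current matrix, however much they store. The method is a preconditioner that can be placed in front of any recursive expansion. We also show that storing only the earlier matrices and their step functions cannot remove the dependence on the width. The constants in the upper bound are large, and the result is asymptotic.
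\end{abstract}

\section{Introduction}
Let $H_0,H_1,\dots,H_{T-1}\in\mathbb R^{n\times n}$ be dense symmetric matrices, produced one at a time by an outer iteration. For each of them we want the spectral projector
\[
 D_t=\tfrac12\bigl(I-\sign(H_t)\bigr).
\]
In electronic structure calculations $D_t$ is the density matrix, and $H_t$ is a Fock or Kohn--Sham matrix from which the step location, assumed known, has been subtracted. We say that a matrix \emph{has gap $\xi$} if it has no eigenvalue in $(-\xi,\xi)$, so that its homo-lumo gap is at least $2\xi$. Our assumptions are
\begin{equation}\label{eq:assume}
 \|H_0\|\le W,\qquad \|H_t-H_{t-1}\|\le\eta,\qquad\text{every $H_t$ has gap $\xi$},
\end{equation}
where $\|\cdot\|$ is the spectral norm. We call $W$ the width and $\eta$ the drift. The differences $H_t-H_{t-1}$ may have full rank, need not commute with anything, and may be much larger than the gap.

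A \emph{scheme} is a list of matrix multiplications and linear combinations, fixed in advance from $W,\eta,\xi,T$ and a tolerance $\varepsilon$. It must return a matrix within $\varepsilon$ of $\sign(H_t)$ before it reads $H_{t+1}$, and it may keep matrices from one step to the next. As in \cite{RJL}, cost means the number of matrix-matrix multiplications. Arithmetic is exact.

Let $M(\delta,\varepsilon)$ be the least cost of a polynomial that is within $\varepsilon$ of $\sign x$ for $\delta\le|x|\le1$. The iteration $x\mapsto x(3-x^2)/2$ shows that
\begin{equation}\label{eq:M}
 M(\delta,\varepsilon)=O\bigl(\log(1/\delta)+\log\log(1/\varepsilon)\bigr).
\end{equation}
A polynomial expansion that treats $H_t$ on its own costs $M(\xi/W,\varepsilon)$ at best when $\|H_t\|$ is only known to be at most $W$. The degree-eight expansion of Rubensson, Jarlebring, and Lorentzon \cite{RJL} substantially lowers the cost of this approach. However, $m$ multiplications give degree at most $2^m$, so no choice of polynomials removes the term $\log(W/\xi)$.

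The width often comes from a part of the matrix that does not change. If $H_t$ represents a fixed kinetic energy plus a bounded potential in an orthonormal basis, then $W$ grows without bound as the basis is refined, while $\eta$ stays bounded. One may therefore ask whether the width has to be paid for in every step. We show that it does not. For $\eta\ge2\xi$ and $\varepsilon\le1/100$, the optimal average cost per step over a long sequence is
\begin{equation}\label{eq:theta}
 \Theta\bigl(\log(\eta/\xi)+\log\log(1/\varepsilon)\bigr),
\end{equation}
with absolute constants. In particular, if the drift is at most a constant times the gap, a step costs no more than a constant times the purification phase alone, however ill-conditioned the matrices are. The contributions are
\begin{itemize}
\item a preconditioner that replaces $M(\xi/W,\varepsilon)$ by $M(\xi/\eta,\varepsilon/2)$, at an amortized overhead of $O(\log\log(\eta/(\xi\varepsilon)))$ multiplications (Theorem~\ref{thm:main});
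\item a matching lower bound that allows arbitrary stored matrices (Theorem~\ref{thm:lower});
\item a proof that the earlier matrices and density matrices, the obvious things to store, are not enough (Theorem~\ref{thm:density}).
\end{itemize}

The preconditioner is a chain of about $\ell=\log\log(\eta/(\xi\varepsilon))$ rational maps. Each needs an inverse, which can be refined from a stored one with $O(\ell)$ multiplications. This gives $O(\ell^2)$ in total, and the main work is to reach $O(\ell)$. The stored inverse for a given map is too inaccurate only in a limited window of the spectrum, and calculations in disjoint windows can share their multiplications. We apply this sharing recursively.

\section{Background and related work}
\subsection{Recursive expansions}
Recursive expansions go back to McWeeny \cite{McWeeny}. They include SP2 \cite{SP2}, its scale-and-fold acceleration \cite{Fold}, and SP8 \cite{RJL}. The best use of a given number of multiplications for a single matrix is the subject of the problems in \cite[Section~6.3]{Amsel}. We use such an expansion as a black box, so any bound on $M$ carries over to our scheme.

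\subsection{Reuse of information in an outer iteration}
Rubensson and Niklasson \cite{RN} use $\|H_t-H_{t-1}\|$ and Weyl's theorem to carry homo and lumo bounds from one step to the next. This is the source of the model \eqref{eq:assume}. Their bounds make acceleration possible, but each expansion still starts from scratch. Density matrix perturbation theory \cite{NC} propagates a perturbation through all iterations of a stored expansion. Minimization methods such as \cite{LNV} can start from $D_{t-1}$. Theorem~\ref{thm:density} limits what can be gained from $D_{t-1}$ with fixed coefficients.

The closest antecedent of our construction is due to Ceriotti, K\"uhne, and Parrinello \cite{CKP}. They compute the inverses in a decomposition of the Fermi operator by the Schulz iteration \cite{Schulz}. They report preliminary tests in which inverses saved from the previous time step halve the number of multiplications in these inversions. Lin, Lu, Car, and E \cite{LLCE} combine Schulz iterations with a multipole representation, at a cost slightly more than logarithmic in the width.

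\subsection{Rational iterations}
Our rational maps are scaled Newton steps for the sign function, written for the reciprocal iterate. It is well known that a doubly logarithmic number of such steps suffices; see \cite{BX,NF}. We also use Montgomery's way of recovering several inverses from the inverse of a product \cite{Montgomery}, and rebuilding at geometrically spaced times, as in dynamic data structures \cite{BS}.

\section{Evaluation of a chain of folds}\label{sec:folds}
\subsection{Folds}
For integers $i\ge0$ let
\[
 z_i=2^{2^i},\qquad \sigma_i(x)=\frac1{1+x^2/z_i^2},\qquad \varphi_i(x)=x\sigma_i(x).
\]
The relation $z_{i+1}=z_i^2$ will be used constantly. The \emph{fold} $\varphi_i$ is odd and satisfies $|\varphi_i(x)|\le\min(|x|,z_i)$. For $a\le b$ and $i<b$ define
\[
 \Phi_{a,b}=\varphi_a\circ\dots\circ\varphi_{b-1},\qquad S_{i,b}=\sigma_i\circ\Phi_{i+1,b},
\]
where $\Phi_{b,b}(x)=x$. Then $\Phi_{a,b}(x)=x\prod_{i=a}^{b-1}S_{i,b}(x)$, and $S_{i,b}\circ\Phi_{b,B}=S_{i,B}$ for $b\le B$. We need three properties of these functions.

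First, the chain nearly preserves the gap. For $0<y\le1$, the minimum of $\varphi_i$ on $[y,z_{i+1}]$ is attained at an endpoint and is at least $y/(1+z_i^{-2})$. Since $\prod_{i\ge0}(1+z_i^{-2})=4/3$,
\begin{equation}\label{eq:gap}
 \Phi_{a,b}(x)\ge\tfrac34\min(x,1)\qquad(0\le x\le z_b).
\end{equation}

Second, $\varphi_i(x)=z_i^2\operatorname{Re}(x-\iu z_i)^{-1}$ and $\sigma_i(x)=z_i\operatorname{Im}(x-\iu z_i)^{-1}$. For symmetric $X,Y$ the resolvent identity therefore gives
\begin{equation}\label{eq:lip}
 \|\varphi_i(X)-\varphi_i(Y)\|\le\|X-Y\|,\qquad \|\sigma_i(X)-\sigma_i(Y)\|\le\|X-Y\|/z_i.
\end{equation}
Hence $\Phi_{a,b}$ and $S_{i,b}$ are nonexpansive on symmetric matrices.

Third, let $\slope(g)=\sup_{x\ne0}|xg'(x)/g(x)|$. This quantity is subadditive under products and submultiplicative under composition. It bounds the change of $\log|g(x)|$ per unit change of $\log|x|$. We have $\slope(\Phi_{a,b})\le1$ and $\slope(S_{i,b})\le2$.

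\subsection{Inversion from stored matrices}
For symmetric $Z$ and $Q\succeq I$ put
\[
 \rho(Z,Q)=\|I-Q^{1/2}ZQ^{1/2}\|.
\]
Then $\|Z-Q^{-1}\|\le\rho(Z,Q)$, and the Schulz step $Z\leftarrow2Z-ZQZ$ squares $\rho$.

The stored matrices will be functions of a symmetric \emph{reference} $\Hr$ close to the current matrix $H$. For the recursion we need a slightly wider notion. Let $\Gamma$ be symmetric, with $\|\Gamma\|\le1$ and $\Gamma H=H\Gamma$. The \emph{hint} for a function $g$ is
\begin{equation}\label{eq:hint}
 [g]=g(H)+\Gamma\bigl(g(\Hr)-g(H)\bigr)\Gamma .
\end{equation}
For $\Gamma=I$ it is just the stored matrix $g(\Hr)$.

\begin{lemma}\label{lem:pole}
Let $\psi$ be nonexpansive on symmetric matrices, and let $\|H-\Hr\|\le\theta z_i$ with $\theta\le1$. Then $\rho\bigl([\sigma_i\circ\psi],\,I+\psi(H)^2/z_i^2\bigr)\le3\theta$.
\end{lemma}
\begin{proof}
Put $U=I+\iu\psi(H)/z_i$, $\widehat U=I+\iu\psi(\Hr)/z_i$, and $Q=U^*U$. Then $\|U\widehat U^{-1}-I\|\le\theta$. Since $U$ is a unitary matrix times $Q^{1/2}$, for $\Gamma=I$ we have
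\[
 \rho=\|I-(U\widehat U^{-1})(U\widehat U^{-1})^*\|\le2\theta+\theta^2 .
\]
A general $\Gamma$ commutes with $Q$ and cannot increase $\rho$.
\end{proof}

\subsection{Several folds with one inversion}
Consider a \emph{block} of indices $[a,b)$ of length $u=b-a$. Define polynomials by $P_b=x$, $Q_b=1$, and
\[
 P_i=P_{i+1}Q_{i+1},\qquad Q_i=Q_{i+1}^2+P_{i+1}^2/z_i^2\qquad(a\le i<b).
\]
Then $\Phi_{i,b}=P_i/Q_i$ and $S_{i,b}=Q_{i+1}^2/Q_i$. All these functions have the common denominator
\[
 \Delta_{a,b}=Q_aQ_{a+1}\cdots Q_{b-1}.
\]
Because $Q_i^{-1}=Q_{i+1}^{-2}S_{i,b}$, the function $1/\Delta_{a,b}$ is a monomial in $S_{a,b},\dots,S_{b-1,b}$. This monomial has total degree at most $2^{u+1}$ and can be formed with $O(u)$ products. It follows that
\begin{equation}\label{eq:Delta}
 \slope(1/\Delta_{a,b})\le2^{u+2},\qquad 1\le\Delta_{a,b}(x)\le z_{b+u+3}\quad(|x|\le2z_b),
\end{equation}
where we used $1/S_{i,b}(x)\le1+z_b^2\le z_b^4$.

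By a \emph{program} we mean a fixed list of operations, each a product, sum, difference, or halving of matrices already available, among them $I$. A product $XY$ of symmetric matrices is always replaced by $(XY+YX)/2$, except within expressions of the form $XYX$. The numbers $z_i^{-2}$ are not coefficients of the program. They are obtained by repeatedly squaring an input matrix $\Omega$, so that one program serves all index ranges of the same length.

\begin{lemma}[Sweep]\label{lem:sweep}
Let $A\ge7$, $B=A+s$, $\|H\|\le z_B$, and $\Omega=z_{A-6}^{-2}I$. Divide $[A,B)$ into $q$ blocks of length at most $s-6$. Suppose that for each block $[a,b)$ we are given a symmetric starting guess $Z$ with
\begin{equation}\label{eq:guess}
 \rho\bigl(Z,\Delta_{a,b}(\Phi_{b,B}(H))\bigr)\le1/z_{A-1}.
\end{equation}
Then a program with $O(qs)$ operations, depending only on the block lengths, computes $\Phi_{A,B}(H)$ and all $S_{i,B}(H)$, $A\le i<B$, to within $1/z_{B+s}$. Every matrix that it forms has norm at most $z_{B+s}$.
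\end{lemma}
\begin{proof}
Treat the blocks from the top down. At the block $[a,b)$, of length $u$, write $\Delta=\Delta_{a,b}$ and $Y=\Phi_{b,B}(H)$. Suppose that we have a symmetric $\widetilde Y$ within $1/z_{B+s}$ of $Y$. Then
\[
 \|\Delta(Y)^{-1}-\Delta(\widetilde Y)^{-1}\|\le2^{u+1}/z_{B+s},\qquad \Delta(\widetilde Y)^{-1}\succeq I/z_{b+u+3}.
\]
The bound $\rho(Z,Q)\le\rho_0$ is equivalent to $(1-\rho_0)Q^{-1}\preceq Z\preceq(1+\rho_0)Q^{-1}$. Therefore
\[
 \rho(Z,\Delta(\widetilde Y))\le\frac1{z_{A-1}}+\frac{2^{u+2}z_{b+u+3}}{z_{B+s}}\le\frac1{z_{A-2}} .
\]
After $2s+4$ Schulz steps, $Z$ is within $1/z_{B+s+2}$ of $\Delta(\widetilde Y)^{-1}$.

The functions $\Phi_{a,b}\Delta$ and $S_{i,b}\Delta$ are polynomials. Using prefix and suffix products of the $Q_i$, we evaluate all of them at $\widetilde Y$ with $O(u)$ operations. Their values have norm at most $2z_bz_{b+u+3}$. Multiplying by $Z$ gives $\Phi_{a,b}(\widetilde Y)$ and the $S_{i,b}(\widetilde Y)$ to within $1/z_{B+s+1}$. The first of these is the input for the next block.

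By \eqref{eq:lip} the errors of the blocks add, and their sum is at most $s/z_{B+s+1}\le1/z_{B+s}$. Finally, no matrix formed in a block has norm above $2(2z_bz_{b+u+3})^2\le z_{B+s}$.
\end{proof}

We will also perturb the inputs of programs. Suppose that a program has $N$ operations and that, on some input, all its matrices have norm at most $\mu\ge1$. By induction over the operations, if $(3\mu)^Ne\le1$, then
\begin{equation}\label{eq:robust}
 \text{changing each input by at most $e$ changes each matrix by at most $(3\mu)^Ne$.}
\end{equation}

\section{Sharing multiplications between spectral windows}\label{sec:share}
With blocks of length one, Lemma~\ref{lem:pole} supplies the starting guesses and the sweep costs $O(s^2)$. With a bounded number of blocks it costs $O(s)$, but the hints are then too inaccurate to serve as starting guesses. We will obtain better ones from eight subproblems of about one eighth the length, and solve these with only three recursive calls.

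Fix an integer $r$, larger than a sufficiently large absolute constant. For $0\le j\le r$ put
\[
 u_j=16^{r+1-j},\qquad s_j=(64\cdot2^j-28)u_j .
\]
Thus $s_j$ is within constant factors of $16^r8^{-j}$. For $j<r$ the integer $v_j=s_{j+1}-2u_j$ satisfies
\begin{equation}\label{eq:sizes}
 s_j=7v_j+s_{j+1},\qquad v_j\ge4u_j .
\end{equation}
Put $\eta_0=1$ and $\eta_{j+1}=2^{c_1s_j}\eta_j$, where the absolute constant $c_1$ is fixed in \eqref{eq:flip}. The letter $K$ denotes a quantity of size $2^{O(s_0)}$ that may change from line to line. For example, $\eta_j\le K$. Call an integer $A\ge7$ \emph{admissible} if $z_{A-7}\ge2^{c_2s_0}$. The absolute constant $c_2$ is chosen last, so that $z_{A-7}$ exceeds every $K$ below.

\begin{proposition}\label{prop:core}
For $0\le j\le r$ there is a program $\Prog_j$ with $O(2^js_j)$ operations. Its inputs are $H$, $\Omega$, and $O(s_j)$ hints, and the $\nu$th hint has an associated number $\gamma_\nu\in\{0,1\}$. It has the following properties.
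\begin{enumerate}
\item[(a)] On scalar inputs $H=0$, $\Omega\in[0,1]$, and hints $\gamma_\nu$, all its values are at most $10$ in modulus and all its outputs equal $1$.
\item[(b)] For every admissible $A$, with $B=A+s_j$, there are real functions $g_\nu$ satisfying
\begin{equation}\label{eq:hintclass}
 |g_\nu(x)|\le1,\qquad |g_\nu(x)-\gamma_\nu|\le|x|,
\end{equation}
for which the following holds. Let $\|H\|\le z_B$, $\|H-\Hr\|\le\eta_j$, and $\Omega=z_{A-6}^{-2}I$, and let the hints be the matrices $[g_\nu]$ of \eqref{eq:hint}, for any allowed $\Gamma$. Then the outputs are within $1/z_{B+s_j}$ of $S_{i,B}(H)$, $A\le i<B$, and every matrix formed has norm at most $z_{B+s_j}$.
\end{enumerate}
\end{proposition}

The proof is by downward induction on $j$ and occupies Sections~\ref{sec:windows}--\ref{sec:count}. For $j=r$ we use the sweep with blocks of length one and starting guesses $[S_{i,B}]$. Lemma~\ref{lem:pole} gives $\rho\le3\eta_r/z_A\le1/z_{A-1}$. The number of operations is $O(s_r^2)=O(2^rs_r)$, and (a) and \eqref{eq:hintclass} hold with $\gamma_\nu=1$.

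Now let $j<r$. Write $s=s_j$, $s'=s_{j+1}$, $u=u_j$, $v=v_j$, and
\[
 A_k=A+kv,\qquad B_k=A_k+s'\qquad(0\le k\le7).
\]
By \eqref{eq:sizes} we have $B_7=B$, $A_{k+1}=B_k-2u$, and $A_{k+2}\ge B_k+12$. The program is outlined in Algorithm~\ref{alg:core}.

\begin{algorithm}[ht]
\caption{The program $\Prog_j$ for $j<r$}\label{alg:core}
\begin{algorithmic}[1]
\State Compute filters for the windows $k=0,\dots,6$.
\State Run $\Prog_{j+1}$ once for the windows $0,2,4,6$, on the inputs \eqref{eq:packed}.
\State Run $\Prog_{j+1}$ once for the windows $1,3,5$, on the inputs \eqref{eq:packed}.
\State Run $\Prog_{j+1}$ on $H$ itself, for the range $[A_7,B)$.
\State Form starting guesses for blocks of length at most $u$.
\State Apply the sweep of Lemma~\ref{lem:sweep} to $[A,B)$.
\end{algorithmic}
\end{algorithm}

\subsection{Windows}\label{sec:windows}
Let $p(y)=3y^2-2y^3$ be the McWeeny polynomial and $p_m$ its $m$th iterate. Put
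\[
 m=5s,\qquad \tau=1/z_{B+3s},\qquad L_i=p_m\circ\sigma_i\quad(A-6\le i\le B+4).
\]
On $[0,1]$ we have $p(1-y)=1-p(y)$ and $3p_m(y)\le(3y)^{2^m}$. Also $(3/z_i)^{2^m}\le1/z_{i-1+m}\le\tau$. Hence $0\le L_i\le1$ and
\begin{equation}\label{eq:filter}
 L_i(x)\ge1-\tau\quad(|x|\le z_{i-1}),\qquad L_i(x)\le\tau\quad(|x|\ge z_{i+1}).
\end{equation}
Moreover $L_i\ge\sigma_i$ for $|x|\le z_i$ and $L_i\le\sigma_i$ for $|x|\ge z_i$, so $|xL_i(x)|\le z_i$. Since $0\le yp'(y)/p(y)\le2$ on $(0,1]$, both $L_i$ and $1-L_i$ have slope at most $2^{m+1}$.

Each $L_i(H)$ can be computed to within $\tau$ in $O(s)$ operations. Indeed, by Lemma~\ref{lem:pole} the hint $[\sigma_i]$ has $\rho\le1/z_{A-7}$. Then $4s+8$ Schulz steps give $\sigma_i(H)$ to within $\tau^2$, and applying $p_m$ amplifies this error by at most $K$.

Put $\beta_{i,i'}=(1-L_i)L_{i'}$. For $k\le6$ define
\[
 f_k(x)=x\beta_{A_k-2,B_k}(x),\qquad F_k=\beta_{A_k-4,B_k+2}(H),\qquad G_k=\beta_{A_k-6,B_k+4}(H).
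\]
Let $\Pi_k$ be the spectral projector of $H$ for the \emph{window} $z_{A_k-5}<|x|<z_{B_k+3}$. It is used only in the analysis. Write $X\approx Y$ if $\|X-Y\|=O(z_B\tau)$. By \eqref{eq:filter},
\begin{equation}\label{eq:support}
 f_k(H)\approx f_k(H)\Pi_k,\qquad F_k\approx F_k\Pi_k,\qquad G_k\Pi_k\approx\Pi_k .
\end{equation}
If $k'\ne k$ has the same parity as $k$, then $\Pi_k\Pi_{k'}=0$ and $G_k\Pi_{k'}\approx0$. At each eigenvalue of $H$, either $|f_k|\le z_B\tau$ or $F_k$ is within $2\tau$ of $1$. Hence, for $g$ and $\gamma$ as in \eqref{eq:hintclass},
\begin{equation}\label{eq:sandwich}
 \gamma I+F_k\bigl(g(f_k(H))-\gamma I\bigr)F_k\approx g(f_k(H)).
\end{equation}

\emph{Subproblem $k$} has the range $[A_k,B_k)$, the matrix $f_k(H)$, the reference $f_k(\Hr)$, and $F_k\Gamma$ in place of $\Gamma$. We check the hypotheses of (b) for $\Prog_{j+1}$. The integer $A_k$ is admissible, $\|f_k(H)\|\le z_{B_k}$, and $F_k\Gamma$ is a symmetric contraction that commutes with $f_k(H)$. To bound the distance to the reference, write
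\[
 xL_i(x)=\varphi_i(x)\prod_{l=0}^{m-1}(3y_l-2y_l^2),\qquad y_l=p_l(\sigma_i(x)).
\]
By \eqref{eq:lip}, on symmetric matrices this product and $L_i$ both have norm $2^{O(m)}$ and Lipschitz constant $2^{O(m)}/z_i$. So $xL_i$ has Lipschitz constant $2^{O(m)}$. Since $f_k=xL_{B_k}-(xL_{A_k-2})L_{B_k}$ and $|xL_{A_k-2}|\le z_{B_k}$, we obtain
\begin{equation}\label{eq:flip}
 \|f_k(H)-f_k(\Hr)\|\le2^{c_1s}\|H-\Hr\|\le\eta_{j+1}
\end{equation}
for an absolute constant $c_1$.

Let $g_{k,\nu}$ be the hint functions of subproblem $k$. We include $g_{k,\nu}\circ f_k$ among the hint functions of $\Prog_j$. By \eqref{eq:hint} and \eqref{eq:sandwich}, the $\nu$th hint of subproblem $k$ equals $\gamma_\nu I+E_{k,\nu}$ up to $O(z_B\tau)$, where
\[
 E_{k,\nu}=F_k\bigl([g_{k,\nu}\circ f_k]-\gamma_\nu I\bigr)F_k .
\]

\subsection{One run for several windows}
Let $k$ range over $\{0,2,4,6\}$ or over $\{1,3,5\}$. We run $\Prog_{j+1}$ once, with its matrix, its $\Omega$, and its hints given by
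\begin{equation}\label{eq:packed}
 \sum_kf_k(H),\qquad \sum_kz_{A_k-6}^{-2}G_k,\qquad \gamma_\nu I+\sum_kE_{k,\nu}.
\end{equation}
Using the computed filters in place of the exact ones changes these inputs by $O(z_B\tau)$.

\begin{lemma}\label{lem:pack}
Every matrix in this run has norm at most $z_{B+s}$. If $X_0,\dots,X_{s'-1}$ are its outputs, then for each $k$ in the chosen set and each $l$,
\[
 \bigl\|I+F_k(X_l-I)F_k-S_{A_k+l,B_k}(f_k(H))\bigr\|\le2/z_{B_k+s'} .
\]
This also holds with the computed $F_k$.
\end{lemma}
\begin{proof}
The program $\Prog_{j+1}$ has $N=O(s^2)$ operations. As $r$ is large, $N\le2^{s-1}$, and so $(3z_{B+s})^N\le z_{B+2s}$. Consider any run whose matrices are bounded by $z_{B+s}$. By \eqref{eq:robust}, changing its inputs by $O(z_B\tau)$ changes each matrix by at most $1/z_{B+2s}$. We use this twice.

First consider the run for subproblem $k$ alone. By induction its matrices are bounded by $z_{B_k+s'}\le z_{B+s}-2$. By \eqref{eq:support}, its inputs are within $O(z_B\tau)$ of their block diagonal parts with respect to $\Pi_k$ and $I-\Pi_k$. A program acts on block diagonal inputs block by block. So consider the run on the inputs compressed to the range of $\Pi_k$, which we call the \emph{compressed run}. Its matrices agree to within $1/z_{B+2s}$ with the compressions of those of the full run.

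Next consider \eqref{eq:packed}. Up to $O(z_B\tau)$, these inputs are block diagonal with respect to the chosen $\Pi_k$ and the complement of their sum. On the range of $\Pi_k$ they are the inputs of the $k$th compressed run. On the complement they are $0$, a symmetric matrix with spectrum in $[0,1]$, and the matrices $\gamma_\nu I$. These commute, so by (a) all matrices on the complement are bounded by $10$. The block diagonal run is therefore bounded by $z_{B+s}-1$, and the actual run is within $1/z_{B+2s}$ of it.

It follows that $\Pi_kX_l\Pi_k$ is within $1/z_{B_k+s'}+2/z_{B+2s}$ of $\Pi_kS_{A_k+l,B_k}(f_k(H))\Pi_k$, and that $\|X_l\|=O(1)$. Now use $F_k\approx F_k\Pi_k$ and \eqref{eq:sandwich} with $\gamma=1$.
\end{proof}

\subsection{Starting guesses}
Divide each of the ranges $[A_0,A_1),\dots,[A_6,A_7),[A_7,B)$ into blocks of length at most $u$, using $O(2^j)$ blocks in all. We construct a starting guess satisfying \eqref{eq:guess} for each block $[a,b)$.

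If $[a,b)\subset[A_7,B)$, we evaluate the monomial $1/\Delta_{a,b}$ at the outputs of the third recursive call. The error is at most $K/z_{B+s'}$. By \eqref{eq:Delta}, $\rho\le Kz_{B+u+3}/z_{B+s'}\le1/z_{A-1}$.

Now let $[a,b)\subset[A_k,A_{k+1})$ with $k\le6$, so that $b\le B_k-2u$. Subproblem $k$ says nothing about the spectrum above its window. We supply this part by one more hint. Put $h=1/(\Delta_{a,b}\circ\Phi_{b,B_k})$, which is a monomial in the $S_{i,B_k}$ with values in $(0,1]$ and slope at most $2^{u+2}$. With $\chi=1-L_{A_k-2}$, define
\[
 h_0(x)=h(\Phi_{B_k,B}(x)),\qquad h_1(x)=h_0(x\chi(x)),\qquad h_2(x)=h(f_k(x)),\qquad d=h_1-h_2 .
\]
The inverse that we want is $h_0(H)$. Lemma~\ref{lem:pack} provides $h_2(H)$ to within $K/z_{B_k+s'}$. We take $Z$ to be this approximation plus the hint $[d]$.

We first compare $h_1$ with $h_0$. If $|x|\ge z_{A_k-1}$, then $\chi(x)\ge1-\tau$, and the slope bound gives $|\log(h_1/h_0)|\le K\tau$. If $|x|\le z_{A_k-1}$, then every factor of the monomials $h_0(x)$ and $h_1(x)$ lies in $[1-1/z_{A_k},1]$. In both cases
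\begin{equation}\label{eq:relative}
 |h_1(x)/h_0(x)-1|\le K/z_A .
\end{equation}

Next we show that the hint $[d]$ is very accurate. Write $z=z_{B_k}$. For $|x|\le z/2$, both $\Phi_{B_k,B}(x\chi(x))$ and $f_k(x)$ equal $x\chi(x)$ times a factor in $[1-2x^2/z^2,1]$. Hence $|d(x)|\le Kx^2/z^2$ there. Also $|d|\le1$ everywhere, and $h_1$ and $h_2$ have slope at most $K$. Therefore
\begin{equation}\label{eq:d}
 |d(x)|\le K|x|/z,\qquad |d'(x)|\le K/|x|\qquad(x\ne0).
\end{equation}
Let $0\le x<y$. The first bound gives $|d(x)-d(y)|\le2Ky/z$. We also have $|d(x)-d(y)|\le4K(y-x)/y$, from the second bound if $x\ge y/2$ and from $|d|\le1$ otherwise. Multiplying the two estimates, and using that $d$ is even, we get
\[
 |d(x)-d(y)|\le Kz^{-1/2}|x-y|^{1/2}\qquad(x,y\in\mathbb R).
\]
We now use a theorem of Aleksandrov and Peller \cite{AP}. There is an absolute constant $C$ such that, if $|g(x)-g(y)|\le\kappa|x-y|^{1/2}$ on $\mathbb R$, then $\|g(X)-g(Y)\|\le C\kappa\|X-Y\|^{1/2}$ for all Hermitian $X$ and $Y$, in any dimension. It gives
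\[
 \|[d]-d(H)\|\le\|d(\Hr)-d(H)\|\le K/z_{B_k-1}.
\]
Thus $\|Z-h_1(H)\|\le K/z_{B_k-1}$. Since $b+u+3\le B_k-2$, the bounds \eqref{eq:Delta} and \eqref{eq:relative} yield
\[
 \rho\bigl(Z,h_0(H)^{-1}\bigr)\le\frac K{z_A}+\frac{Kz_{B_k-2}}{z_{B_k-1}}\le\frac1{z_{A-1}} .
\]
This is \eqref{eq:guess}. The accuracy and the norm bound in (b) now follow from Lemmas~\ref{lem:sweep} and~\ref{lem:pack} and the induction hypothesis. The matrices formed for the filters and the starting guesses have norm $O(z_B^2)$.

\subsection{Operation count}\label{sec:count}
The hint functions of $\Prog_j$ are $O(1)$ functions $\sigma_i$, the $O(2^j)$ corrections $d$, the functions $g_{k,\nu}\circ f_k$ for $k\le6$, and the hint functions of the third call. They satisfy \eqref{eq:hintclass}, by \eqref{eq:d} and because $|f_k(x)|\le|x|$. Their values at zero do not depend on $A$, and neither does the list of operations.

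On the scalar input of (a), all $L_i$ equal $1$ and all $f_k,F_k,G_k$ vanish. The three calls then receive inputs of the type in (a), and every starting guess equals $1$. In the sweep, $P_i=0$ and $Q_i=1$. This proves (a).

If $n_j$ is the number of hints, then $n_r=s_r$ and $n_j\le8n_{j+1}+O(2^j)$. Hence $n_j=O(8^{r-j}2^r)=O(s_j)$. The filters, the inputs \eqref{eq:packed}, and the starting guesses therefore take $O(s_j)$ operations, and the sweep takes $O(2^js_j)$. The number $N_j$ of operations satisfies
\[
 N_j\le3N_{j+1}+O(16^r4^{-j}),\qquad N_r=O(4^r).
\]
Since $3<4$, we get $N_j=O(16^r4^{-j})=O(2^js_j)$. This completes the proof of Proposition~\ref{prop:core}. \qed

\medskip
The case $j=0$ gives the preconditioner.

\begin{theorem}\label{thm:pre}
There is an absolute constant $c\ge1$ such that, for every $R\ge16$, there is an odd function $\Phi$ with
\[
 |\Phi|\le(\log_2R)^c,\qquad \Phi(x)\ge\tfrac34\min(x,1)\quad(0\le x\le R+1),
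\]
and the following property. From a symmetric $\Hr$ with $\|\Hr\|\le R$ one can prepare $O(\log\log R)$ matrices with at most $(\log_2R)^c$ multiplications. Given these, and any symmetric $H$ with $\|H-\Hr\|\le1$, a symmetric matrix within $1/R$ of $\Phi(H)$ is computed with $O(\log\log R)$ multiplications.
\end{theorem}
\begin{proof}
Take the least allowed $r$ with $s_0\ge1+\log_2\log_2R$, and the least admissible $A$. Then $B=A+s_0=O(\log\log R)$, $z_B\ge R^2$, and $z_A=2^{O(s_0)}$. By \eqref{eq:gap}, $\Phi=\Phi_{A,B}$ satisfies the stated bounds. With $\Gamma=I$, the final sweep of $\Prog_0$ gives $\Phi(H)$ to within $1/z_{B+s_0}$. By \eqref{eq:robust}, this bound at most doubles if the stored matrices $g_\nu(\Hr)$ have errors up to $1/z_{B+3s_0}$.

It remains to prepare these matrices. Each $g_\nu$ is built from $x$ by $O(\sum_js_j)=O(s_0)$ sums, products, and applications of functions $\sigma_i$. At $\Hr$, all intermediate values are bounded by $z_{B+2}$, and each $\sigma_i$ requires the inverse of a matrix between $I$ and $z_{B+2}I$. Starting from $I/z_{B+2}$, the Schulz iteration reaches $\rho\le1/2$ in $2^{B+2}$ steps. A further $O(s_0)$ steps give enough accuracy, because errors are amplified by at most $z_{B+2}^{O(s_0)}$. The total cost is $2^{O(s_0)}$.
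\end{proof}

\section{Recursive expansion in an outer iteration}
Theorem~\ref{thm:pre} still depends on the width through $R$, and it needs a nearby reference. We now remove both restrictions.

\subsection{Clipping the reference}
For an invertible symmetric $X$ we have $\sign(X)=\pi^{-1}\int_{\mathbb R}(X-\iu yI)^{-1}dy$, as a principal value. With the resolvent identity this gives
\begin{equation}\label{eq:pert}
 \|\sign(X+E)-\sign(X)\|\le2\|E\|/\gamma
\end{equation}
if $X$ has gap $\gamma$ and $E$ is symmetric with $\|E\|\le\gamma/2$. The next lemma says that large eigenvalues may be changed by much more, even if a perturbation is added afterwards.

\begin{lemma}\label{lem:clip}
Let $0<\gamma\le\alpha$, $0<\theta\le1$, $w>0$, and $V=64\alpha^2/(\gamma\theta^2)$. There is a polynomial $\psi$, computable with $O(\log((w+V)/(\gamma\theta)))$ multiplications, with the following property. Let $X$ and $E$ be symmetric, with $\|X\|\le w$ and $\|E\|\le\alpha$, and let $X+E$ have gap $\gamma$. Then $\|\psi(X)\|\le2V$, the matrix $\psi(X)+E$ has gap $(1-\theta)\gamma$, and
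\[
 \|\sign(\psi(X)+E)-\sign(X+E)\|\le\theta .
\]
\end{lemma}
\begin{proof}
Let $X'=(|X+VI|-|X-VI|)/2$, which is $X$ with its eigenvalues clipped to $[-V,V]$. For real $y\ne0$ put
\[
 U=(X+E-\iu yI)^{-1},\quad U'=(X'+E-\iu yI)^{-1},\quad \Theta=(X-\iu yI)^{-1}-(X'-\iu yI)^{-1}.
\]
Looking at each eigenvalue of $X$, we find that $\|\Theta\|\le(V^2+y^2)^{-1/2}$ and that the principal value of $\int\Theta\,dy$ is zero. The resolvent identity gives
\begin{equation}\label{eq:dyson}
 U-U'=U(X'-X)U'=(I-UE)\,\Theta\,(I-EU').
\end{equation}
Let $q=\alpha^2/(\gamma V)=\theta^2/64$. Since $\|U\|\le1/\gamma$,
\[
 \|U'\|\le\frac1\gamma+\frac{2\alpha}{\gamma V}\bigl(1+\alpha\|U'\|\bigr)\le\frac{1+2q}\gamma+2q\|U'\| .
\]
Letting $y\to0$ shows that $X'+E$ has gap $(1-4q)\gamma$. In particular, $\|U'\|\le2(\gamma^2+y^2)^{-1/2}$. Subtract $\Theta$ from \eqref{eq:dyson} and integrate. With the Cauchy--Schwarz inequality we get
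\begin{align*}
 \|\sign(X+E)-\sign(X'+E)\|
 &\le\frac1\pi\int_{\mathbb R}\left(\frac{3\alpha}{\sqrt{\gamma^2+y^2}}+\frac{2\alpha^2}{\gamma^2+y^2}\right)\frac{dy}{\sqrt{V^2+y^2}}\\
 &\le3\sqrt q+2q\le\theta/2 .
\end{align*}
Finally, approximate $|x|$ on $[-w-V,w+V]$ by $x$ times an iterate of $y\mapsto y(3-y^2)/2$ started at $x/(w+V)$. The stated number of multiplications gives $\|\psi(X)-X'\|\le\gamma\theta/8$, and \eqref{eq:pert} finishes the proof.
\end{proof}

\subsection{The scheme}
Let $\eta\ge2\xi$, $0<\varepsilon\le1/100$, and $\Lambda=\log_2(\eta/(\xi\varepsilon))$. With $c$ from Theorem~\ref{thm:pre}, let $i_0$ be the least integer such that $2^{i_0}\ge\Lambda^c$, and put $i_1=\max(i_0,\lceil\log_2T\rceil)$. For $i_0\le i\le i_1$, divide time into \emph{epochs of level $i$}, of length $2^i$, and put
\[
 \alpha_i=2^i\eta,\qquad \theta_i=2^{-i-2}\varepsilon,\qquad \xi_i=\xi\prod_{l=i+1}^{i_1}(1-\theta_l).
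\]
Define $H_t^{(i_1+1)}=H_t$ and, for $i=i_1,\dots,i_0$,
\begin{equation}\label{eq:levels}
 H_t^{(i)}=\psi_i\bigl(H_{t'}^{(i+1)}\bigr)+H_t-H_{t'},\qquad t'=2^i\lfloor t/2^i\rfloor .
\end{equation}
Here $\psi_i$ is the polynomial of Lemma~\ref{lem:clip} for $(\gamma,\alpha,\theta)=(\xi_i,\alpha_i,\theta_i)$, and $V_i$ denotes the corresponding $V$. We take $w=W$ for $i=i_1$, where $t'=0$, and $w=2V_{i+1}+\alpha_{i+1}$ otherwise.

The epochs are nested, so $H_t^{(i+1)}=H_{t'}^{(i+1)}+E$ with $E=H_t-H_{t'}$ and $\|E\|\le\alpha_i$. By downward induction, Lemma~\ref{lem:clip} applies at every level. Since $\sum_i\theta_i\le\varepsilon/4$, the matrix $H_t^{(i_0)}$ has gap $\xi/2$ and its sign is within $\varepsilon/4$ of $\sign(H_t)$. Also
\[
 \|H_t^{(i)}\|\le2V_i+\alpha_i=\xi\,2^{O(i+\Lambda)} .
\]
The polynomial $\psi_i$ is evaluated once per epoch. For $i<i_1$ this costs $O(i+\Lambda)$, and there are at most $2T/2^i$ epochs. As $2^{i_0}\ge\Lambda$, these levels cost $O(T)$ in total. The top level is evaluated only once, at a cost of $O(\log T+\Lambda+\log(2+W/\eta))$.

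In each epoch of level $i_0$ we apply Theorem~\ref{thm:pre} to $H=H_t^{(i_0)}/\alpha_{i_0}$, with the first such matrix of the epoch as reference. We choose $R=2^{O(\Lambda)}$ so that it bounds $\|H\|$ and is at least $32\alpha_{i_0}/(\xi\varepsilon)$. The preparation costs $O(\Lambda^c)$ per epoch, and so $O(T+\Lambda^c)$ in total. The steps are collected in Algorithm~\ref{alg:outer}.

\begin{algorithm}[ht]
\caption{Preconditioned recursive expansion}\label{alg:outer}
\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\State Form $H_t^{(i_1)},\dots,H_t^{(i_0)}$ by \eqref{eq:levels}, evaluating $\psi_i$ only if $2^i$ divides $t$.
\State Set $H=H_t^{(i_0)}/\alpha_{i_0}$.
\State If $2^{i_0}$ divides $t$, set $\Hr=H$ and prepare the stored matrices.
\State Compute an approximation $X$ of $\Phi(H)$ as in Theorem~\ref{thm:pre}.
\State Scale $X$ and apply $O(\log\Lambda)$ steps of $X\leftarrow X(3I-X^2)/2$.
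\State Apply any expansion for the intervals $\pm[\xi/\eta,1]$ and accuracy $\varepsilon/2$.
\EndFor
\end{algorithmic}
\end{algorithm}

The matrix $\Phi(H)$ has the same sign as $H$ and has gap $3\xi/(8\alpha_{i_0})$. By \eqref{eq:pert}, the matrix $X$ of line~5 has $\|\sign(X)-\sign(H)\|\le\varepsilon/4$. After division by $(\log_2R)^c+1$ it has norm at most $1$ and gap $(\xi/\eta)\Lambda^{-O(1)}$. Each step in line~6 preserves the sign and the norm bound. It multiplies the gap bound by at least $11/8$ as long as this is below $1/2$. So $O(\log\Lambda)$ steps give gap $\xi/\eta$. Line~7 adds an error of at most $\varepsilon/2$, and the total error is at most $\varepsilon$.

If all $H_t$ lie within $\eta$ of $H_0$, the same argument needs only one epoch and one application of Lemma~\ref{lem:clip}, with $(\gamma,\alpha,\theta)=(\xi,\eta,\varepsilon/4)$. We have proved the main result.

\begin{theorem}\label{thm:main}
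There is an absolute constant $C$ with the following property. Let $\eta\ge2\xi>0$, $0<\varepsilon\le1/100$, $W>0$, $T\ge1$, and $\Lambda=\log_2(\eta/(\xi\varepsilon))$. There is a scheme that, in exact arithmetic, computes each $\sign(H_t)$ to within $\varepsilon$ for every sequence of symmetric matrices of any dimension satisfying \eqref{eq:assume}. It stores $O(\log\Lambda+\log T)$ matrices, and its total number of multiplications is at most
\[
 T\bigl(M(\xi/\eta,\varepsilon/2)+C\log\Lambda\bigr)+C\log(2+W/\eta)+\Lambda^C .
\]
If in addition $\|H_t-H_0\|\le\eta$ for all $t$, there is a scheme in which the last two terms are a setup cost and every single step costs at most $M(\xi/\eta,\varepsilon/2)+C\log\Lambda$.
\end{theorem}

Together with \eqref{eq:M}, this gives the upper bound in \eqref{eq:theta}. A drift smaller than $2\xi$ is covered by taking $\eta=2\xi$.

\section{Lower bounds}
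We now let the coefficients in a step depend in any way on the earlier matrices, but not on $H_t$. If a step uses $m$ multiplications, then the entries of its output are polynomials of degree at most $2^m$ in the entries of $H_t$ and of the stored matrices. Both bounds below use perturbations that preserve the gap and the number of negative eigenvalues.

\begin{theorem}\label{thm:lower}
Let $\eta\ge\xi$ and $0<\varepsilon\le1/100$. Let $H_{t-1}$ be any symmetric matrix that has gap $\xi$ and has $\xi$ and $-\xi$ as eigenvalues. Consider a step with $m$ multiplications, whose coefficients and stored matrices are arbitrary but independent of $H_t$. If it computes $\sign(H_t)$ to within $\varepsilon$ for every symmetric $H_t$ with gap $\xi$ and $\|H_t-H_{t-1}\|\le\eta$, then
\[
 m\ge\log_2\frac\eta\xi+\log_2\ln\frac1{12\varepsilon}-1 .
\]
\end{theorem}
\begin{proof}
Let $e_\pm$ be unit eigenvectors for $\pm\xi$, and let $\kappa=\eta/\xi$. For $|x|\le\kappa$ the matrix
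\[
 H_t=H_{t-1}+x\xi(e_+e_-^T+e_-e_+^T)
\]
is allowed, and $e_+^T\sign(H_t)e_+=(1+x^2)^{-1/2}$. The corresponding entry of the output is a polynomial $q(x)$ of degree at most $2^m$. So $q(x)q(-x)$ is a polynomial of degree at most $2^m$ in $y=2x^2/\kappa^2-1$. For $-1\le y\le1$ it is within $3\varepsilon$ of
\[
 \frac1{1+x^2}=\frac{2/\kappa^2}{y+a},\qquad a=1+\frac2{\kappa^2}.
\]
By a classical result of Chebyshev \cite{Achieser}, the best uniform approximation of $1/(y+a)$ on $[-1,1]$ by polynomials of degree at most $N$ has error $(a-\sqrt{a^2-1})^N/(a^2-1)$. Here $(2/\kappa^2)/(a^2-1)\ge1/4$ and $a\le\cosh(2/\kappa)$. Hence $3\varepsilon\ge\frac14\exp(-2^{m+1}/\kappa)$, which is the claim.
\end{proof}

The operations of a scheme are fixed in advance. For $n\ge2$ and $W\ge\xi$ we may therefore apply the theorem to each step $t\ge1$, using a sequence that is constant up to time $t-1$. This gives the lower bound in \eqref{eq:theta}.

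Our scheme stores matrices that an ordinary expansion never forms. Some such extra information is necessary.

\begin{theorem}\label{thm:density}
Let $\eta\ge\xi$, $0<\varepsilon\le1/100$, and $W=N\xi$ for an integer $N\ge2$. Consider a step $t\ge1$ whose coefficients are independent of $H_t$, and whose only matrix inputs are $I$, $H_t$, the earlier matrices, and their exact density matrices. If it computes $\sign(H_t)$ to within $\varepsilon$ for all sequences of dimension $2N$ satisfying \eqref{eq:assume}, then on some such sequence it uses more than $\frac12\log_2(W/\xi)-3$ multiplications.
\end{theorem}
\begin{proof}
Let $x$ run over $\xi,2\xi,\dots,N\xi$, and take
\[
 H_0=\dots=H_{t-1}=\bigoplus_x\begin{pmatrix}x&0\\0&-x\end{pmatrix},\qquad H_t=\bigoplus_x\begin{pmatrix}x&\xi\\ \xi&-x\end{pmatrix}.
\]
The blocks of the earlier density matrices do not depend on $x$. The upper right entry in block $x$ of the output is therefore $q(x)$, for a single polynomial $q$ of degree at most $2^m$. At the $N$ chosen points, $q(x)$ is within $\varepsilon$ of $\xi/\sqrt{x^2+\xi^2}$.

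Suppose that $2^m\le\sqrt N/8$. Markov's inequality on $[\xi,W]$ gives
\[
 \|q'\|_\infty\le\frac{2\cdot4^m}{W-\xi}\|q\|_\infty\le\frac{\|q\|_\infty}{16\xi}.
\]
Every point of the interval is within $\xi/2$ of a chosen point, so $\|q\|_\infty\le1+\|q\|_\infty/32$. It follows that $|q(\xi)-q(2\xi)|\le2/31$. But this difference is at least $1/\sqrt2-1/\sqrt5-2\varepsilon>0.2$.
\end{proof}

\section{Discussion}
Under \eqref{eq:assume}, the length of the conditioning phase is governed by the ratio of the drift to the gap. The width is paid for once. This gain is complementary to a better choice of component polynomials, since SP8 or any later improvement can be used in the last line of Algorithm~\ref{alg:outer}.

The result concerns multiplication counts in exact arithmetic. We have made no numerical experiments and no rounding error analysis. The constants in Section~\ref{sec:share} are very large. The denominators $\Delta_{a,b}$ can have norm as large as $2^{\Lambda^{O(1)}}$, so an implementation would need extended precision. We do not claim a gain over SP8 at the parameter values tested in \cite{RJL}. The natural variant to try in practice is the sweep with blocks of length one. It needs only Section~\ref{sec:folds}, stores one matrix per fold, and has overhead $O(\log^2\Lambda)$.

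We have assumed that the step location and bounds on the gap and the drift are given. The lower bounds do not cover coefficients that are computed from the current matrix, for example from traces. It remains open to determine the best constant in front of $\log\log(1/\varepsilon)$, and to decide whether \eqref{eq:theta} can be attained with a bounded number of matrices in memory or with $O(\Lambda)$ bits of working precision in each step.

\end{document}
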